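# DP-RC: A Short Proof for Privacy Preserving Fair Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that serves people should protect their data and treat each of them well in expectation. The main theorem of Sarkar, Pandey and Ray Chowdhury (2025) says that these goals are compatible: with $k$ arms and $T$ rounds, $\epsilon$-differential privacy permits Nash regret $O\big(\sqrt{k\log T/T}+k(\log T)^2/(\epsilon T)\big)$.

We prove this guarantee in three short lemmas, with absolute constants and no assumption that $T$ is large. The idea is to run an ordinary bandit algorithm at a random speed, which turns its average regret into a guarantee for every round. The resulting algorithm is anytime, and the same proof covers local privacy. We also give a short regret analysis of the original algorithm, GDP-NCB. It satisfies the stated bound for large $T$, but loses a factor $\log k$ in general and is not $\epsilon$-private as written.

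## 1 Introduction

In a clinical trial, a learner gives one of $k$ treatments to each of $T$ patients. Differential privacy asks that its choices reveal little about any one outcome. Nash regret (Barman et al., 2023) measures fairness through the geometric mean of the patients' expected rewards. Sarkar, Pandey and Ray Chowdhury (2025), henceforth SPR, combine the two requirements. Their Theorems 1 and 2 state that an $\epsilon$-globally private algorithm, GDP-NCB, has Nash regret

$$
\mathrm{NR}_T=O\left(\sqrt{\frac{k\log T}{T}}+\frac{k(\log T)^2}{\epsilon T}\right).\tag{1}
$$

The difficulty is that one round with expected reward zero makes the geometric mean zero. The existing analyses avoid this by exploring until poor arms can be ruled out, and then switching to an optimistic rule (Appendix A). In SPR this takes a four-part good event and seven lemmas. These are repeated for local privacy, and an unknown horizon needs a further argument.

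We observe that poor arms need not be ruled out. Nash regret depends only on *expected* rewards, so it is enough that the times of the poor pulls be uncertain. One random number achieves this.

**Our Contributions**

- We prove (1) together with $\epsilon$-global privacy for all $k$, $T\ge2$ and $\epsilon>0$, using a new algorithm (Theorems 1 and 2). The proof needs no exploration phase, stopping rule or multiplicative concentration bound.
- The same lemmas give Nash regret $O\big((1+1/\epsilon)\sqrt{k\log T/T}\big)$ under local privacy (Theorem 3). Neither algorithm knows $T$. We therefore match or improve all four regret rates in SPR.
- For GDP-NCB itself, we give a short proof of (1) for every fixed $k$, and with an absolute constant for all sufficiently large $T$ (Theorem 4).
- We show that the unrestricted statement requires a change of algorithm. GDP-NCB does not satisfy (1) uniformly in $k$, and its stopping rule violates $\epsilon$-privacy (Appendix B).

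## 2 Preliminaries

**Multi-armed Bandit (MAB).** Arm $i\in[k]$ yields independent rewards from a distribution on $[0,1]$ with mean $\mu_i$. Let $i^*$ be a best arm, $\mu^*$ its mean, and $\Delta_i=\mu^*-\mu_i$. We assume $\mu^*>0$, since otherwise there is no regret. In round $t$ the learner pulls $I_t$ and receives $X_t$. With $m_t=\mathbb E[\mu_{I_t}]$, the Nash regret is

$$
\mathrm{NR}_T=\mu^*-\Big(\prod_{t=1}^T m_t\Big)^{1/T}.
$$

The *cumulative regret* is $\sum_t(\mu^*-m_t)$. Logarithms are natural unless a base is shown, and $\Lambda=\log(ekT)$.

**Differential Privacy (DP).** We use the definitions of SPR. An algorithm is *$\epsilon$-global DP* if changing one entry of the reward sequence $X_{1:T}\in[0,1]^T$ changes the probability of each arm sequence by a factor of at most $e^\epsilon$. It is *$\epsilon$-local DP* if it sees only a randomized report of each reward, and changing that reward changes the probability of each report by a factor of at most $e^\epsilon$. The law $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$, and $\mathrm{Lap}(0)$ means zero.

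**Concentration.** Let $G_n$ be the sum of the first $n$ terms of an i.i.d. sequence in $[0,1]$, minus its expectation. For $x,y>0$,

$$
\Pr[\exists n:\ G_n\ge x+yn]\le e^{-8xy},\tag{2}
$$

and the same holds for $-G_n$. Indeed, Hoeffding's lemma, $\mathbb Ee^{\lambda G_1}\le e^{\lambda^2/8}$, makes $\exp(8yG_n-8y^2n)$ a nonnegative supermartingale starting at $1$. By Ville's inequality, such a process reaches a level $z$ with probability at most $1/z$.

## 3 A Primer on Algorithm Design

Our framework, Differentially Private Random Clock (DP-RC), has two parts. The base learner provides privacy and small cumulative regret. The clock provides fairness.

**The base learner.** It plays greedily after crediting every arm with the same fictitious reward.

> **Algorithm 1: Base$(W,b)$**, with horizon $W$ and noise scale $b\ge0$
>
> Set $h=\sqrt{W/k}$, $\beta=4b\log(2W)$, and $n_i=\widetilde S_i=0$ for all $i$. Repeat the following, halting as soon as $W$ pulls have been made.
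>
> 1. Select an arm $i$ maximizing the index $(\widetilde S_i+h+\beta)/n_i$, which is $+\infty$ if $n_i=0$. Break ties uniformly at random.
> 2. Pull it for a block of $\max\{1,n_i\}$ steps.
> 3. Add the block's total reward and a fresh $\mathrm{Lap}(b)$ variable to $\widetilde S_i$. Add the block's length to $n_i$.

By the tie-breaking rule, the first arm is uniformly random.

**The random clock.** Run fresh copies of the base learner with horizons $1,2,4,\dots$, one after another. The copy with horizon $W$ occupies *steps* $W,\dots,2W-1$. Let $J_s$ be the arm requested in step $s$. The clock decides in which *round* each step takes place.

> **Algorithm 2: Random Clock**
>
> Draw $U$ uniformly from $(1/2,1]$, once, and put $s_t=\lceil Ut\rceil$ for $t\ge0$. In round $t=1,2,\dots$:
>
> 1. If $s_t=s_{t-1}+1$, execute the next step: pull $J_{s_t}$ and pass the feedback to the base learner.
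> 2. If $s_t=s_{t-1}$, repeat the previous arm and discard the reward.

In both cases $I_t=J_{\lceil Ut\rceil}$. The horizon $T$ is never used.

## 4 GDP-RC: Random Clock in Global DP

GDP-RC is Algorithm 2 with base learner Base$(W,1/\epsilon)$.

**Theorem 1 (Nash regret in global model).** *For all $k,T\ge1$ and $\epsilon>0$, GDP-RC satisfies*

$$
\mathrm{NR}_T\le128\sqrt{\frac{k\Lambda}{T}}+264\,\frac{k\Lambda^2}{\epsilon T}.
$$

The proof is in Section 6.

**Remark (Comparison with SPR).** Theorem 1 gives (1) with an absolute constant for every $T\ge2$. If $k\le T$, then $\Lambda\le4\log T$. If $k>T$, then (1) follows from $\mathrm{NR}_T\le1$. Since GDP-RC is anytime, it also removes the extra factor $\log T$ from the anytime rate in SPR's Theorem 4.

**Theorem 2 (Privacy guarantee).** *GDP-RC is $\epsilon$-global DP over any number $T$ of rounds.*

**Proof.** Fix $U$ and the tie-breaking randomness. Let $z=(z_1,z_2,\dots)$ list the noisy totals of the blocks completed by round $T$. This list determines the arm sequence. Moreover, $z_1,\dots,z_{j-1}$ determine whether a $j$-th block is completed, and the set $\mathcal T_j$ of rounds whose rewards it uses. So $z$ has density

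$$
\prod_j\frac\epsilon2\exp\Big(-\epsilon\,\Big|z_j-\sum_{t\in\mathcal T_j}X_t\Big|\Big).
$$

For fixed $z$, the sets $\mathcal T_j$ are fixed and disjoint. Changing one reward therefore changes at most one factor, by a ratio of at most $e^\epsilon$. Integrate over the lists that produce a given arm sequence, and then over the fixed randomness. ∎

## 5 LDP-RC: Random Clock in Local DP

Put $\gamma=(e^\epsilon-1)/(e^\epsilon+1)$. In LDP-RC, user $t$ reports one bit, equal to $1$ with probability $(1-\gamma)/2+\gamma X_t$. The learner runs Algorithm 2 with Base$(W,0)$ on these bits.

**Theorem 3 (Nash regret in local model).** *For all $k,T\ge1$ and $\epsilon>0$, LDP-RC is $\epsilon$-local DP and satisfies*

$$
\mathrm{NR}_T\le128\Big(1+\frac2\epsilon\Big)\sqrt{\frac{k\Lambda}{T}}.
$$

**Remark (Privacy cost).** The privacy term in SPR's Theorems 3 and 5 is $\sqrt{k/T}\,(\log T)^2/\epsilon$. Theorem 3 replaces $(\log T)^2$ by $\sqrt{\log T}$. This is a statement about LDP-RC; we do not reanalyze their local algorithm.

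## 6 Analysis and Proofs

We first bound Nash regret by cumulative regret plus a charge for each poor round.

**Lemma 1 (Geometric mean).** *Let $P\subseteq[T]$ and $K\ge1$. Suppose that $m_t\ge\mu^*/K$ for $t\in P$, and $m_t\ge\mu^*/2$ for the other $t\le T$. Then*

$$
T\cdot\mathrm{NR}_T\le|P|\,\mu^*\log K+2\sum_{t\in[T]\setminus P}(\mu^*-m_t).
$$

**Proof.** From $1-e^{-x}\le x$ we get $T\cdot\mathrm{NR}_T\le\mu^*\sum_t\log(\mu^*/m_t)$. On $P$, each logarithm is at most $\log K$. Off $P$, it is at most $(\mu^*-m_t)/m_t\le2(\mu^*-m_t)/\mu^*$. ∎

The next lemma is the key step. It applies to any base learner.

**Lemma 2 (Random clock).** *Let $a,c\ge0$. Suppose that, for each horizon $W\le T$, the base learner starts with a uniformly random arm and has cumulative regret at most $a\sqrt W+c$. Then Algorithm 2 satisfies*

$$
\mathrm{NR}_T\le32a\sqrt{\Lambda/T}+24c\Lambda/T.
$$

**Proof.** Whatever the value of $U$, each step receives a fresh sample from the arm it requests. Hence the sequence $(J_s)$ is independent of $U$, and

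$$
m_t=\sum_s\Pr[s_t=s]\;\mathbb E[\mu_{J_s}].
$$

Since $Ut$ is uniform on $(t/2,t]$, the variable $s_t$ takes only integer values in that interval, each with probability between $1/t$ and $2/t$. These steps belong to at most two copies of the base learner, both with horizon at most $t$. One of the steps is a power of two, where a copy starts with a uniform arm. Thus, for $t\le T$,

$$
\mu^*-m_t\le\frac{4a}{\sqrt t}+\frac{4c}t
\qquad\text{and}\qquad
m_t\ge\frac{\mu^*}{kt}.\tag{3}
$$

Let $P=\{t\le T:m_t<\mu^*/2\}$. For $t\in P$, one of $4a/\sqrt t$ and $4c/t$ exceeds $\mu^*/4$. So $|P|\le(16a/\mu^*)^2+16c/\mu^*$. Apply Lemma 1 with $K=kT$, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}t^{-1}\le\Lambda$:

$$
\mathrm{NR}_T\le\frac{(16a)^2\Lambda}{\mu^*T}+\frac{16a}{\sqrt T}+\frac{24c\Lambda}T.
$$

If $\mu^*\ge16a\sqrt{\Lambda/T}$, the first term is at most $16a\sqrt{\Lambda/T}$ and the claim follows. Otherwise it follows from $\mathrm{NR}_T\le\mu^*$. ∎

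It remains to prove an ordinary regret bound.

**Lemma 3 (Base learner).** *Base$(W,b)$ has cumulative regret at most $4\sqrt{kW}+11kb\log(2W)$.*

**Proof.** The regret is at most $W$, so we may assume $W\ge k$, that is, $h\ge1$. Draw each arm's rewards and noise variables in advance. Let $G_{i,n}$ be the centered sum of the first $n$ rewards of arm $i$, and define

$$
D=\sup_{n\ge1}\Big(\frac{-G_{i^*,n}-h}{n}\Big)_+,\qquad
M_i=\sup_{n\ge1}\Big(G_{i,n}-\frac nh\Big)_+.
$$

By (2), $\Pr[D>y]\le e^{-8hy}$ and $\Pr[M_i>x]\le e^{-8x/h}$. Hence $\mathbb ED\le1/(8h)$ and $\mathbb EM_i\le h/8$.

An arm completes at most $\ell=\lfloor\log_2(2W)\rfloor$ blocks. Let $Q_i$ be the sum of the absolute values of its first $\ell$ noise variables. Then $\mathbb EQ_i=b\ell\le1.5\,b\log(2W)$. For $b>0$ we have $\mathbb Ee^{Q_i/(2b)}=2^\ell\le2W$, so Markov's inequality gives $\Pr[Q_{i^*}>\beta]\le1/(2W)$. For $b=0$ this probability is zero.

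Suppose $Q_{i^*}\le\beta$. Then the index of $i^*$ is always at least $\mu^*-D$. Consider an arm $i$ pulled $N_i\ge2$ times in total, and let $n\ge1$ be its count when it was last selected. Its index was then at least that of $i^*$, so

$$
n(\mu^*-D)\le n\mu_i+n/h+M_i+Q_i+h+\beta.
$$

Since $N_i\le2n$, multiplying by $N_i/n$ gives

$$
N_i\Delta_i\le N_i(D+1/h)+2(M_i+Q_i+h+\beta).
$$

This also holds when $N_i\le1$, because $h\ge1$. Sum over the arms, use $\sum_iN_i=W$, and take expectations. The event $Q_{i^*}>\beta$ contributes at most $1/2$, so the regret is at most

$$
\frac{9W}{8h}+\frac{9kh}4+11kb\log(2W)+\frac12\;\le\;4\sqrt{kW}+11kb\log(2W).\qquad∎
$$

**Proof of Theorem 1.** By Lemma 3, Lemma 2 applies with $a=4\sqrt k$ and $c=11k\Lambda/\epsilon$. ∎

**Proof of Theorem 3.** Each value of a user's bit has probability between $(1-\gamma)/2$ and $(1+\gamma)/2$. The ratio of these numbers is $e^\epsilon$, which proves privacy.

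The bits form a Bernoulli bandit with gaps $\gamma\Delta_i$. By Lemma 3, the cumulative regret measured in the true means is at most $4\sqrt{kW}/\gamma$. Apply Lemma 2 with $a=4\sqrt k/\gamma$ and $c=0$, and note that $1/\gamma=1+2/(e^\epsilon-1)\le1+2/\epsilon$. ∎

## 7 GDP-NCB Revisited

Theorems 1–3 are now proved. In this section we use Lemma 1 to analyze the original algorithm as well. Put

$$
L=\log T,\qquad B=9L+L^2/\epsilon,\qquad C=3.1L^2/\epsilon+4\sqrt{6.2L^3/\epsilon}\le5B.
$$

GDP-NCB stores one *noisy total* per arm: a sum of $n$ of its rewards plus a fresh $\mathrm{Lap}(L/\epsilon)$ variable. The private mean $\widetilde\mu$ is this total divided by $n$, clipped to $[0,1]$.

- **Phase I** pulls uniformly random arms, recomputing the pulled arm's noisy total each time. It ends when a noisy total exceeds $1600B$.
- **Phase II** repeatedly selects an arm maximizing $\widetilde\mu+6\sqrt{2\widetilde\mu L/n}+C/n$. On its $j$-th selection, the arm is pulled for an episode of $2^j$ rounds. Its noisy total is then recomputed from its Phase I rewards and this episode.

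**Theorem 4 (Nash regret of GDP-NCB).** *For all $k,T\ge2$ and $\epsilon>0$, GDP-NCB satisfies, with an absolute constant,*

$$
\mathrm{NR}_T=O\left(\sqrt{\frac{kL}T}+\frac{kB\log k}T\right).
$$

**Remark (Comparison with SPR).** This is (1), with an absolute constant, once $T\ge k(B\log k)^2/L$. Given $k$ and $\epsilon$, that condition holds for all large $T$; SPR's proof also takes $T$ large. For fixed $k$, Theorem 4 gives (1) for all $T\ge2$ and all $\epsilon$, because $\min\{1,kL/T\}\le\sqrt{kL/T}$. The factor $\log k$ cannot be removed (Proposition 5).

**Proof.** We may assume $T\ge\max\{k,6\}$, since otherwise the first term is bounded below by a constant. Set $t_0=\lceil1000kB/\mu^*\rceil$.

*Good event.* We use the following form of Bernstein's inequality. If $S$ is a sum of independent variables in $[0,1]$ and $v\ge\max\{\mathbb ES,L\}$, then

$$
\Pr\big[|S-\mathbb ES|>6\sqrt{vL}\big]\le2\exp\Big(-\frac{36vL}{2v+4\sqrt{vL}}\Big)\le2T^{-6}.
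$$

Draw in advance an infinite sequence of uniform arms for Phase I. Give each arm separate reward sequences for Phase I and for each episode. Let $\mathcal E$ be the following event.

- (a) In the first $t_0$ uniform draws, every arm appears at least $900B/\mu^*$ times and collects reward at most $1100B$. In the first $2t_0$ draws, $i^*$ collects at least $1900B$.
- (b) Every sum of $n\ge L/\mu^*$ rewards of an arm $i$ that Phase II could use is within $6\sqrt{n\mu^*L}$ of $n\mu_i$.
- (c) The at most $T$ noise variables all have magnitude at most $3L^2/\epsilon$.

For (a), take $v=t_0/k$, $1001B$ and $2002B$ respectively, and use $6\sqrt{vL}\le2\sqrt{vB}$. For (b), take $v=n\mu^*$. Each sum in (b) is specified by an arm, a Phase I count and an episode number, so there are at most $T^3$ of them. Each variable in (c) fails with probability $T^{-3}$. Thus

$$
\Pr[\mathcal E^c]\le2(2k+1+T^3)T^{-6}+T^{-2}\le1/T.
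$$

*Regret on $\mathcal E$.* By (a) and (c), rounds $t\le t_0$ lie in Phase I and rounds $t>2t_0$ lie in Phase II. So every estimate in Phase II has $n\ge900B/\mu^*$, and

$$
|\widetilde\mu_i-\mu_i|\le r:=6\sqrt{\mu^*L/n}+3L^2/(\epsilon n)\le\mu^*/2.
$$

In particular $2\widetilde\mu_{i^*}\ge\mu^*$, so the index of $i^*$ is at least $\widetilde\mu_{i^*}+r\ge\mu^*$. A selected arm $i$ therefore has index at least $\mu^*$. Since $\widetilde\mu_i\le2\mu^*$, this gives

$$
\Delta_i\le r+12\sqrt{\mu^*L/n}+5B/n\le18\sqrt{\mu^*L/n}+8B/n\le\mu^*/4.
$$

If arm $i$ has $N_i$ pulls in Phase II, then $n\ge N_i/4$ at its last selection. Hence $N_i\Delta_i\le36\sqrt{LN_i}+32B$. By Cauchy–Schwarz, $\sum_iN_i\Delta_i\le36\sqrt{kTL}+32kB$.

*Nash regret.* Let $Y_t=\frac1k\sum_i\mu_i$ if round $t$ is in Phase I, and $Y_t=\mu_{I_t}$ otherwise. The phase is decided before the arm is drawn, so $\mathbb EY_t=m_t$. On $\mathcal E$ we have $Y_t\ge\mu^*/k$ for all $t$, and $Y_t\ge3\mu^*/4$ for $t>2t_0$. Since $\Pr[\mathcal E]\ge5/6$, Lemma 1 applies with $P=\{t\in[T]:t\le2t_0\}$ and $K=2k$. It gives

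$$
T\cdot\mathrm{NR}_T\le2002\,kB\log(2k)+2\big(36\sqrt{kTL}+32kB+1\big).\qquad∎
$$

## 8 Conclusion

A random clock reduces Nash regret to cumulative regret. It uses each reward at most once, so it adds no privacy cost, and one argument covers the global, local and anytime guarantees. The reduction relies on taking expectations before the geometric mean. It says nothing about the geometric mean along a single run.

## Appendix A: Related Work

**Nash regret.** Barman et al. (2023) introduced Nash regret and the two-phase design on which SPR build. They remark that it is unclear how to use average regret bounds directly; Lemma 2 gives a way to do so. Two devices in that lemma appear in their work: treating small $\mu^*$ by $\mathrm{NR}_T\le\mu^*$, and using a floor of order $\mu^*/(kT)$.

Krishna et al. (2025) and Sarkar et al. (2026a) simplify the second phase to standard UCB without privacy. The latter obtain $O(\sqrt{k\log k\log T/T})$. Sarkar et al. (2026b) allow general optimistic algorithms in the second phase for linear bandits. All of these keep the exploration phase.

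Ghosh (2026) uses the two elementary inequalities of Lemma 1 in a two-phase analysis of trajectory-wise Nash regret. Our Section 7 combines them with the outline of Barman et al. and SPR.

**The base learner.** Algorithm 1 is assembled from known ideas.

- A bonus decaying as $1/n$ is studied by Simchi-Levi et al. (2022).
- The shortfall variable $D$ comes from the analysis of MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Chapter 9).
- Geometrically growing private blocks are used by Sajed and Sheffet (2019), Hu et al. (2021) and Azize and Basu (2022). Azize et al. (2025) accumulate the noisy block totals.
- The local mechanism is randomized response, used for bandits by Ren et al. (2020).

Sajed and Sheffet prove cumulative regret $O(\sqrt{kW\log W}+k\log W/\epsilon)$. Using that bound in Lemma 2 would lose a factor $\sqrt{\log T}$ in the first term of (1), which is why we prove Lemma 3.

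**The clock.** Recommending a uniformly chosen past arm is the standard conversion from cumulative to simple regret (Bubeck et al., 2009). The clock performs a similar conversion in every round while learning continues. We are not aware of an earlier use of it for Nash regret.

## Appendix B: Limits of GDP-NCB

**Proposition 5.** *GDP-NCB does not satisfy (1) with a constant independent of $k$, $T$ and $\epsilon$.*

**Proof.** Let one arm always pay $1$ and the others always pay $0$. Take $T=k^2$ and choose $\epsilon$ so that $1000kB=T/\log k$, which is possible for large $k$. The expression in (1) then tends to $0$ as $k\to\infty$.

By the proof of Theorem 4, the first $t_0=\lceil T/\log k\rceil$ rounds lie in Phase I with probability at least $1-1/T$. In these rounds $m_t\le1/k+1/T\le2/k$. Hence

$$
\mathrm{NR}_T\ge1-(2/k)^{1/\log k}\longrightarrow1-1/e.\qquad∎
$$

In SPR's appendix, a factor $k$ is dropped from the privacy term when $\overline T\log(256k)/T$ is expanded with $\overline T=3872kS$. Their rate in $\widetilde O$ notation is unaffected.

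**Proposition 6.** *For $k=2$, any fixed $\epsilon>0$ and all large even $T$, GDP-NCB is not $\epsilon$-global DP.*

**Proof.** Put $H=1600B$ and $q=\lceil H\rceil$. Let $X$ be a reward sequence supported on the first $q$ odd rounds, with $X_1=1$ and total exactly $H$. Let $X'$ differ only in that $X'_1=0$.

Consider the output $A=(1,2,1,2,\dots)$. Let $p_t$ and $p'_t$ be the probabilities, along this output in Phase I, that the noisy total computed in round $t$ is at most $H$ under $X$ and $X'$. Episodes have length at least two, so $A$ requires the first $T-1$ rounds to lie in Phase I. Therefore

$$
\Pr[A\mid X]\le2^{-(T-1)}\prod_{t\le T-2}p_t,\qquad
\Pr[A\mid X']\ge2^{-T}\prod_{t\le T-1}p'_t.
$$

We always have $p'_t\ge p_t\ge1/2$. For the $T/2-q$ odd rounds from $2q-1$ to $T-3$, we have $p_t=1/2$ and $p'_t=1-e^{-\epsilon/L}/2$. Hence

$$
\frac{\Pr[A\mid X']}{\Pr[A\mid X]}\ge\frac14\big(2-e^{-\epsilon/L}\big)^{T/2-q}.
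$$

For fixed $\epsilon$ we have $q=O(L^2)$, so this ratio tends to infinity with $T$. ∎
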